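# A Short Proof of the Hybrid Necessary Principle, with Nonzero Multipliers for Derived Cones

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We give a short, self-contained proof of the Hybrid Necessary Principle (HNP) of Garavello and Piccoli, for hybrid systems with Euclidean state spaces, compact control sets and data continuously differentiable in the state. The proof consists of one application of Brouwer's theorem, on a ball of multipliers, and one integration by parts. The conference statement of HNP does not exclude the zero multiplier. We obtain a nonzero one whenever the cone of variations is derived in the sense of Hestenes, which includes every Boltyanskii approximating cone to the reachable set. An example shows that, for an arbitrary convex cone of variations, a nonzero multiplier need not exist.**

*Index Terms*— **Hybrid optimal control, necessary conditions, Brouwer's theorem**

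## I. INTRODUCTION

The subject of this note is a necessary condition for optimality in hybrid control. A hybrid system moves through finitely many control systems, called locations, according to a switching rule. If the rule does not restrict the controls, optimal trajectories obey the Hybrid Maximum Principle [15], which Dmitruk and Kaganovich [4] reduced, for smooth data, to the Pontryagin Maximum Principle (PMP). If the controls available in a location depend on how it was entered, a needle variation may cease to be admissible at the next switching. For this case Garavello and Piccoli [6], [7] introduced maps of variations and the Hybrid Necessary Principle (HNP). All our comparisons refer to the statement and outline of proof in [6]; the journal version [7] was not available to us.

Their argument draws on the theory of differentiation of trajectories in [12]. It builds a set of profitable points from auxiliary penalty functions, takes an approximating cone to it, and applies a separation theorem from [14]. In the elementary account of Motta and Rampazzo [10], the separation theorem takes several steps: a covering lemma based on Brouwer's theorem, a directional open mapping theorem, an intersection theorem for strongly transversal cones, a comparison of two notions of transversality, and convex separation. Another approach to multipliers [8], [3] passes through an implicit function theorem, again based on Brouwer's.

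We replace this chain by a single step. The multipliers are parametrized by the unit ball, with cost multiplier $\psi_0=1-|\lambda|$. If every multiplier violates the conclusion, the violations define a vector field that points outward on the unit sphere. A zero of this field gives a trajectory cheaper than the optimal one. The conditions of HNP then follow by integration by parts. Besides Brouwer's theorem, only textbook real analysis is used.

Theorem 1 of [6] does not require a nonzero multiplier, so as printed it is satisfied by zero. Its content lies in nontriviality. We prove nontriviality for all derived cones, and hence for all Boltyanskii approximating cones to the reachable set, Boltyanskii's being the notion of tangent cone adopted in [6]. We also prove it for variations that respect all the constraints. It cannot be asserted for every convex cone of variations, as Example 1 shows.

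Several ingredients are classical. Derived cones are due to Hestenes [9]. For the reduction to finitely many variations by compactness, see [5]. Outward vector fields are a standard tool in proofs of PMP, see [1, Appendix E]. Weighting by the positive parts of violated inequalities is a device used by Nash [11]. The integration by parts is the increment formula associated with Rozonoer [13]. A zero-finding argument in which a norm encodes a multiplier appears, for a static problem, in [16]. Our contribution is the way these ideas are combined in the proof of Proposition 1, which we have not seen elsewhere.

Section II fixes the notation. Section III proves a finite dimensional necessary condition. Section IV deduces HNP from it and gives the example.

## II. BASIC DEFINITIONS

We work in the Euclidean setting of [6, Sections III–IV], with less regularity. All cones contain the origin.

*Definition 1:* A *hybrid control system* consists of a finite set $\mathcal Q$ of locations and, for $q,q'\in\mathcal Q$, of:

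1) a state space $\mathbb R^{d_q}$, a compact set $U_q\subset\mathbb R^l$, a class $\mathcal U_q$ of measurable $U_q$-valued controls, and an interval $J_q\subset\mathbb R_+$;
2) a vector field $f_q(x,u)$ and a Lagrangian $L_q(x,u)$, continuous on $\mathbb R^{d_q}\times U_q$ together with $\partial_xf_q$ and $\partial_xL_q$;
3) a switching set $\mathcal S_{q,q'}\subset\mathbb R^{d_q}\times\mathbb R^{d_{q'}}$ and sets $\mathcal U_{q,x,q',x'}\subset\mathcal U_{q'}$ of controls usable after a switching from $x$ to $x'$.

*Definition 2:* A *trajectory* $\mathbf X$ consists of times $0=t_0<\dots<t_\nu$, locations $q_i$ with $t_i-t_{i-1}\in J_{q_i}$, controls $u_i\in\mathcal U_{q_i}$ and absolutely continuous curves $x_i$ on $[t_{i-1},t_i]$, such that
$$\dot x_i=f_{q_i}(x_i,u_i)\quad\text{a.e.}\tag{1}$$
and, for $i<\nu$,
$$(x_i(t_i),x_{i+1}(t_i))\in\mathcal S_{q_i,q_{i+1}},\tag{2}$$
$$u_{i+1}\in\mathcal U_{q_i,x_i(t_i),q_{i+1},x_{i+1}(t_i)}.\tag{3}$$

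We abbreviate $f_{q_i},L_{q_i},d_{q_i}$ to $f_i,L_i,d_i$ and put $n=2\sum_i d_i$. The endpoints and the running cost of $\mathbf X$ are
$$z(\mathbf X)=\big((x_1(t_1),x_2(t_1)),\dots,(x_\nu(t_\nu),x_1(t_0))\big)\in\mathbb R^n,$$
$$\gamma(\mathbf X)=\sum_{i=1}^\nu\int_{t_{i-1}}^{t_i}L_i(x_i,u_i)\,dt.$$
Given switching costs $\Phi_{q,q'}$ and endpoint costs $\varphi_{q,q'}$, set
$$\Phi\big((z_1,z_1'),\dots,(z_\nu,z_\nu')\big)=\sum_{i<\nu}\Phi_{q_i,q_{i+1}}(z_i,z_i')+\varphi_{q_1,q_\nu}(z_\nu',z_\nu).$$
Problem $\mathcal P$ is to minimize $C(\mathbf X)=\gamma(\mathbf X)+\Phi(z(\mathbf X))$ under the boundary conditions
$$(q_1,x_1(t_0),0)\in\mathcal N_{in},\qquad(q_\nu,x_\nu(t_\nu),t_\nu-t_{\nu-1})\in\mathcal N_{fin},$$
where $\mathcal N_{in}$ and $\mathcal N_{fin}$ are given sets.

From now on $\mathbf X$ is a fixed solution of $\mathcal P$, with $\bar z=z(\mathbf X)$ and $\bar\gamma=\gamma(\mathbf X)$. As the statement of HNP presupposes, $\Phi$ is differentiable at $\bar z$. We write $\nabla\Phi$ for its gradient there.

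Let $S_i=\mathcal S_{q_i,q_{i+1}}$ for $i<\nu$. Let $S_\nu$ be the set of pairs (final point, initial point) allowed by the boundary conditions for the times and locations of $\mathbf X$; this is the role of the symbol $\mathcal S_{q_\nu,q_1}$ in [6, Section IV]. Put $S=S_1\times\dots\times S_\nu$.

*Definition 3:* A *process* is a family of curves and controls as in Definition 2, with the times and locations of $\mathbf X$, that satisfies (1) and satisfies (3) for each $i$ for which (2) holds. The *reachable set* $\mathcal R\subset\mathbb R^{n+1}$ is the set of values of $(z,\gamma)$ on processes.

A process with $z\in S$ is a trajectory satisfying the boundary conditions. Hence optimality gives
$$(z,\gamma)\in\mathcal R,\quad z\in S\quad\Longrightarrow\quad\gamma+\Phi(z)\ge C(\mathbf X).\tag{4}$$

*Definition 4:* A closed convex cone $\Gamma$ is a *Boltyanskii approximating cone* to a set $A$ at $\bar a$ if some continuous map $\omega$, from a neighborhood of $0$ in $\Gamma$ into $A$, satisfies $\omega(k)=\bar a+k+o(|k|)$.

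Fix arbitrary Boltyanskii approximating cones $K_i$ to the sets $S_i$ at the corresponding components of $\bar z$. Their product $K_S$ is such a cone to $S$ at $\bar z$, and $\omega$ will denote the product map.

*Definition 5:* A *multiplier* $(\psi,\psi_0,\psi^-)$ consists of a number $\psi_0\ge0$, covectors $\psi_i^-\in\mathbb R^{d_i}$ and absolutely continuous covectors $\psi_i$ on $[t_{i-1},t_i]$, $i=1,\dots,\nu$, such that $(\psi,\psi_0)$ is an *adjoint pair*:
$$\dot\psi_i=-\psi_i\,\partial_xf_i(x_i,u_i)+\psi_0\,\partial_xL_i(x_i,u_i)\quad\text{a.e.}\tag{5}$$

With a multiplier we associate the vector
$$\lambda=\big((\psi_1(t_1),\psi_2^-),\dots,(\psi_\nu(t_\nu),\psi_1^-)\big)\in\mathbb R^n.\tag{6}$$
Equation (5) is linear with bounded coefficients. So each $(\lambda,\psi_0)\in\mathbb R^n\times\mathbb R_+$ comes from exactly one multiplier, which vanishes if and only if $(\lambda,\psi_0)=0$.

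## III. A SIMPLE NECESSARY CONDITION

In this section we find $(\lambda,\psi_0)$ using only (4).

*Definition 6:* A cone $D\subset\mathbb R^n\times\mathbb R$ is *derived* if, for any finitely many $(\xi_1,\rho_1),\dots,(\xi_m,\rho_m)\in D$, there is a map $s\mapsto(z(s),\gamma(s))$ from a neighborhood of $0$ in $\mathbb R^m_+$ into $\mathcal R$, with $z(\cdot)$ continuous, such that
$$(z(s),\gamma(s))=(\bar z,\bar\gamma)+\sum_{j=1}^m s_j(\xi_j,\rho_j)+o(|s|).$$

*Remark 1:* Every Boltyanskii approximating cone to $\mathcal R$ at $(\bar z,\bar\gamma)$ is derived: evaluate its map at $\sum_js_j(\xi_j,\rho_j)$. Subcones of derived cones are derived.

*Proposition 1:* If $D$ is derived, there is $\lambda$ in the closed unit ball $B$ of $\mathbb R^n$ such that, with $\psi_0=1-|\lambda|$,
$$\lambda\cdot(\xi-k)-\psi_0(\rho+\nabla\Phi\cdot k)\le0\tag{7}$$
for all $(\xi,\rho)\in D$ and $k\in K_S$.

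*Proof:* Suppose not. The left side of (7), with $\psi_0=1-|\lambda|$, is continuous in $\lambda$, and $B$ is compact. So there are finitely many triples $(\xi_j,\rho_j,k_j)\in D\times K_S$ such that, at each $\lambda\in B$, at least one of the corresponding left sides $a_1(\lambda),\dots,a_m(\lambda)$ is positive. The vector $a^+(\lambda)\in\mathbb R_+^m$ of their positive parts is continuous, and $\min_B|a^+|>0$.

Take $z(s),\gamma(s)$ from Definition 6 and put $y(s)=\omega(\sum_js_jk_j)\in S$. For small $s\in\mathbb R^m_+$,
$$g(s):=z(s)-y(s)=\sum_js_j(\xi_j-k_j)+o(|s|),$$
$$c(s):=\gamma(s)+\Phi(y(s))-C(\mathbf X)=\sum_js_j(\rho_j+\nabla\Phi\cdot k_j)+o(|s|).$$
Substitute $s=\delta a^+(\lambda)$. Since $\sum_ja_j^+a_j=|a^+|^2$ and $a^+$ is bounded,
$$\lambda\cdot g(\delta a^+(\lambda))-(1-|\lambda|)\,c(\delta a^+(\lambda))=\delta|a^+(\lambda)|^2+o(\delta)\tag{8}$$
uniformly on $B$. Fix $\delta>0$ so small that (8) is defined and positive on all of $B$.

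The continuous map $G(\lambda)=g(\delta a^+(\lambda))$ has a zero in $B$. Otherwise $-G/|G|$ would map $B$ continuously into itself and, by Brouwer's theorem, would have a fixed point $\lambda$. There $|\lambda|=1$, and the left side of (8) would equal $-|G(\lambda)|<0$.

At a zero $\lambda$ of $G$, with $s=\delta a^+(\lambda)$, we have $z(s)=y(s)\in S$, while the positivity of (8) forces $c(s)<0$. This contradicts (4). ∎

## IV. HYBRID NECESSARY PRINCIPLE

It remains to express (7) in terms of variations of $\mathbf X$. Let $\bar\varepsilon>0$ and let $K$ be a cone in $\mathbb R^{d_1}\times\dots\times\mathbb R^{d_\nu}$.

*Definition 7:* **(Map of variations).** Let $V$ assign a process to each $(\varepsilon,v)\in[0,\bar\varepsilon]\times K$, with $V(0,0)=\mathbf X$, and put $\widetilde C_V=(z,\gamma)\circ V$. Given $(\varepsilon,v)$, denote the pieces of $V(\delta\varepsilon,\delta v)$ by $(x_i^\delta,u_i^\delta)$. We call $V$ a *map of variations* if, for every $(\varepsilon,v)$ and every $i$, as $\delta\downarrow0$:

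1) $u_i^\delta\to u_i$ in $L^1(t_{i-1},t_i)$ and $(x_i^\delta(t_{i-1})-x_i(t_{i-1}))/\delta\to v_i$;
2) $(\widetilde C_V(\delta\varepsilon,\delta v)-(\bar z,\bar\gamma))/\delta$ has a limit, denoted by $D\widetilde C_V(0)(\varepsilon,v)$;
3) there are Radon measures $\alpha_{i,f},\alpha_{i,L}$ on $[t_{i-1},t_i]$, depending on $V,\varepsilon,v$, such that
$$\frac{f_i(x_i,u_i^\delta)-f_i(x_i,u_i)}\delta\rightharpoonup^*\alpha_{i,f},\qquad\frac{L_i(x_i,u_i^\delta)-L_i(x_i,u_i)}\delta\rightharpoonup^*\alpha_{i,L}$$
in duality with continuous functions.

The set of these maps is $\mathcal V$. The cone $K_V$ consists of the nonnegative multiples of the vectors $D\widetilde C_V(0)(\varepsilon,v)$.

*Remark 2:* This includes all maps of variations of [6, Definition 13], where $\widetilde C_V$ is moreover taken to be differentiable at $0$. For such a map, $K_V$ is derived as soon as $K$ is convex and $\widetilde C_V$ is continuous near $0$. Indeed, choose preimages $p_j\in\mathbb R_+\times K$ of the given vectors under the differential and use $s\mapsto\widetilde C_V(\sum_js_jp_j)$.

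Let $M_i(s,r)$ be the fundamental matrix of $\dot y=\partial_xf_i(x_i,u_i)y$, and put
$$\eta_i(s)=\int_{[t_{i-1},s]}M_i(s,r)\,d\alpha_{i,f}(r).$$
Integrals without limits are over $[t_{i-1},t_i]$. The next two definitions restate conditions (11)–(13) of [6].

*Definition 8:* A multiplier satisfies the *covector inequality* at $(V,\varepsilon,v)$ if
$$\sum_{i=1}^\nu\Big[(\psi_i^-+\psi_i(t_{i-1}))\cdot v_i+\psi_i(t_i)\cdot\eta_i(t_i)-\psi_0\!\int\partial_xL_i(x_i,u_i)\cdot\eta_i\,ds-\psi_0\!\int d\alpha_{i,L}\Big]\le0.\tag{9}$$

*Definition 9:* A multiplier satisfies the *general switching condition* and the *general endpoint condition* if, for $i<\nu$ and for $i=\nu$ respectively, the $i$-th pair of components of $-\lambda-\psi_0\nabla\Phi$ lies in the polar cone of $K_i$. Together, these conditions say that
$$(-\lambda-\psi_0\nabla\Phi)\cdot k\le0\quad\text{for all }k\in K_S.\tag{10}$$

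*Lemma 1:* Let $V\in\mathcal V$ and $(\xi,\rho)=D\widetilde C_V(0)(\varepsilon,v)$. For every multiplier, the left side of (9) equals $\lambda\cdot\xi-\psi_0\rho$.

*Proof:* Let $\delta\downarrow0$ along a sequence for which $u_i^\delta\to u_i$ a.e. for all $i$. Fix $i$, omit it from the curves and the data, and put $\Delta=x^\delta-x$.

A weak\* convergent sequence is bounded in norm, so
$$e_\delta:=|\Delta(t_{i-1})|+\|f(x,u^\delta)-f(x,u)\|_{L^1}=O(\delta).$$
Let $\kappa$ bound $|\partial_xf|$ for all control values and all states within distance $1$ of the curve $x$. As long as $|\Delta|\le1$, we have $|\Delta(t)|\le e_\delta+\kappa\int_{t_{i-1}}^t|\Delta|$, and Gronwall's inequality gives $|\Delta(t)|\le e_\delta\exp(\kappa(t_i-t_{i-1}))$. For small $\delta$ this bound is less than $1$, so it persists up to $t_i$. Thus $\|\Delta\|_\infty=O(\delta)$.

Write $H(y,w)=\psi(t)\cdot f(y,w)-\psi_0L(y,w)$, so that (5) reads $\dot\psi=-\partial_xH(x,u)$. Then
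$$\frac d{dt}(\psi\cdot\Delta)-\psi_0\big[L(x^\delta,u^\delta)-L(x,u)\big]=H(x,u^\delta)-H(x,u)+R^\delta\cdot\Delta,$$
where
$$R^\delta=\int_0^1\big[\partial_xH(x+\theta\Delta,u^\delta)-\partial_xH(x,u)\big]\,d\theta.$$
The functions $R^\delta$ are uniformly bounded and tend to $0$ a.e., so $\int R^\delta\cdot\Delta\,dt=o(\delta)$.

Integrate the identity, add $(\psi_i^-+\psi_i(t_{i-1}))\cdot\Delta(t_{i-1})$ to both sides, and sum over $i$. By (6), the left side becomes $(\lambda,-\psi_0)\cdot\big(\widetilde C_V(\delta\varepsilon,\delta v)-(\bar z,\bar\gamma)\big)$. Divide by $\delta$ and pass to the limit, using the continuity of $\psi_i$:
$$\lambda\cdot\xi-\psi_0\rho=\sum_{i=1}^\nu\Big[(\psi_i^-+\psi_i(t_{i-1}))\cdot v_i+\int\psi_i\cdot d\alpha_{i,f}-\psi_0\int d\alpha_{i,L}\Big].\tag{11}$$
Finally, the solution of (5) is
$$\psi_i(r)=\psi_i(t_i)M_i(t_i,r)-\psi_0\int_r^{t_i}\partial_xL_i(x_i(s),u_i(s))M_i(s,r)\,ds.$$
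Inserting this in $\int\psi_i\cdot d\alpha_{i,f}$ and applying Fubini's theorem turns the right side of (11) into the left side of (9). ∎

The first assertion below is Theorem 1 of [6]. The second adds nontriviality.

*Theorem 1:* **(Hybrid Necessary Principle).** In the setting of Section II, let $\mathbf X$ solve $\mathcal P$ and let $\widehat K\subset\bigcup_{V\in\mathcal V}K_V$ be a convex cone. Then some multiplier satisfies the general switching condition, the general endpoint condition, and the covector inequality at every $(V,\varepsilon,v)$ with $D\widetilde C_V(0)(\varepsilon,v)\in\widehat K$.

The multiplier can be chosen nonzero in each of the following cases:

a) $\widehat K$ is derived, for instance it is contained in a Boltyanskii approximating cone to $\mathcal R$ at $(\bar z,\bar\gamma)$;

b) each vector of $\widehat K$ lies in $K_V$ for some $V$ whose values are trajectories satisfying the boundary conditions.

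*Proof:* It suffices to find $(\lambda,\psi_0)\in\mathbb R^n\times\mathbb R_+$ satisfying (7) on $\widehat K\times K_S$, and to take the multiplier determined by (5) and (6). Indeed, (7) with $(\xi,\rho)=0$ is (10), and (7) with $k=0$ gives (9) by Lemma 1.

In case a), Proposition 1 provides such a pair with $\psi_0+|\lambda|=1$. In case b), differentiating (4) along $\delta\mapsto V(\delta\varepsilon,\delta v)$ gives $\rho+\nabla\Phi\cdot\xi\ge0$ on $\widehat K$. This is (7) for $\lambda=-\nabla\Phi$ and $\psi_0=1$. In the remaining cases nontriviality is not asserted, and the zero pair satisfies (7). ∎

It is known that individual variations cannot always be combined, see [2]. The following example shows that, for this reason, the words "can be chosen nonzero" cannot be extended to all $\widehat K$.

*Example 1:* Take $\mathcal Q=\{1,2\}$, scalar states, $J_q=\mathbb R_+$, and all measurable controls $u=(u',u'')$ with values in $[-3,3]^2$. Let $f_1=f_2=u'$, $L_1=0$, $L_2=u''$ and $\Phi=0$. The only switching is from $1$ to $2$, with $\mathcal S_{1,2}=\mathbb R^2$. The set $\mathcal U_{1,x,2,y}$ consists of the constant controls such that
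$$(u'')^2\le|y+u'|.\tag{12}$$
Let $\mathcal N_{in}=\{(1,0,0)\}$ and $\mathcal N_{fin}=\{(2,0,1)\}$. Every competitor has $y+u'=0$ in location $2$, hence cost $0$. So the trajectory with zero states and controls and $t_i=i$ is optimal. Take $K_1=K=\mathbb R^2$, $K_2=\{0\}$ and $\bar\varepsilon=1$.

*A union of cones of smooth maps.* For $p\in[-1,1]^3$, choose $\sigma=\pm1$ with $\sigma p_2\ge0$, and define $V(\varepsilon,v)$ by
$$x_1(0)=v_1,\quad u_1=(p_1\varepsilon,0),\quad x_2(1)=\sin v_2,\quad u_2=(p_2\varepsilon+\sigma\varepsilon^2-\sin v_2,\;p_3\varepsilon).$$
Condition (12) holds because $|p_2\varepsilon+\sigma\varepsilon^2|\ge\varepsilon^2$. Everything is smooth in $(\varepsilon,v)$, so $V$ is a map of variations, also in the sense of [6], and
$$D\widetilde C_V(0)(\varepsilon,v)=\big((v_1+p_1\varepsilon,v_2),(p_2\varepsilon,v_1),p_3\varepsilon\big).$$
These cones $K_V$ cover $\mathbb R^5$. For $\widehat K=\mathbb R^5$, Lemma 1 shows that the covector inequality alone forces $(\lambda,\psi_0)=0$.

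*A single discontinuous map.* Now let $\sigma=1$ if $v_2\ge0$ and $\sigma=-1$ otherwise, and define $V(\varepsilon,v)$ by
$$x_1(0)=v_1,\quad u_1=0,\quad x_2(1)=v_2,\quad u_2=(\sigma\varepsilon^2,-\varepsilon).$$
Again (12) holds and $V$ is a map of variations in the sense of [6]. The differential of $\widetilde C_V$ at $0$ sends $(\varepsilon,v)$ to $((v_1,v_2),(v_2,v_1),-\varepsilon)$, so $\widehat K=K_V$ is convex. The switching condition gives $\psi_1(1)=\psi_2^-=0$. By Lemma 1, the covector inequality then reads
$$\psi_2(2)v_2+\psi_1^-v_1+\psi_0\varepsilon\le0\quad\text{for all }(\varepsilon,v),$$
and the multiplier vanishes. Thus the continuity in Remark 2 cannot be dropped either.
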